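\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\est}[1]{\widehat{#1}}

\begin{document}

\title{The Degree Bias of BFS\\ by Sampling with Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete Breadth First Search (BFS) oversamples nodes of high degree. Kurant, Markopoulou and Thiran found a formula for this bias in the configuration model, as a function of the covered fraction $f$, and showed that other graph traversals share it.

We give a three-step proof for an arbitrary sequence of positive degrees. If edges are generated by rejection sampling, a traversal with degree-proportional seeds becomes a list of independent draws with the repeats deleted. Cutting the list at a Poisson length gives the formula exactly. A comparison of two nested sets then shows that, for a sample of exactly $m$ nodes, each degree frequency obeys the formula with mean square error at most $(1-f)/m$. A prescribed starting node adds at most $1/m$ to the root mean square error. The proof needs no continuous-time process, limit theorem or moment condition.

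Finally, the same comparison bounds the error of the bias correction proposed by those authors, for bounded node statistics in the same model.
\end{abstract}

\section{Introduction}

Online social networks and Web graphs are often too large to download, and are measured by a crawl that stops early. The crawler reaches nodes through their edges, so well-connected nodes tend to come first. To interpret the sample, one has to know the size of this effect.

Kurant, Markopoulou and Thiran~\cite{KMT10,KMT11} calculated it for the configuration model with degree distribution $p_k$. Their main result~\cite[Sec.~V-B]{KMT11} is that a traversal covering a fraction $f$ of the nodes is expected to observe the distribution
\begin{equation}\label{eq:q}
q_k(f)=\frac{p_k\,\bigl(1-(1-t)^k\bigr)}{f},
\end{equation}
where $t=t(f)$ solves
\begin{equation}\label{eq:t}
f=\sum_k p_k\bigl(1-(1-t)^k\bigr).
\end{equation}
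They also conclude that all the usual traversals amount to degree-weighted sampling without replacement, that their bias tends to that of a random walk as $f\to0$, and that the observed average degree decreases with $f$.

Formula~\eqref{eq:q} has two readings. In the first, the sample size is random, $f$ is the expected coverage, and $q_k(f)$ is a ratio of expected counts. This is what is derived in~\cite{KMT11}. In the second, the crawler stops at a given number of nodes. This is how the formula is used, and here it is an approximation. We prove both.

\smallskip
\emph{Contributions.}
Our main contribution is a simpler proof, based on two observations.

First, edge endpoints may be drawn \emph{with} replacement. An illegal draw always lands on a node that is already in the sample, so it does not matter to the sample whether a draw is accepted. The graph and the traversal rule then drop out of the problem.

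Second, the fixed-size sample and the random-size sample are prefixes of one list, so one contains the other. Applying this to a set of nodes and to its complement traps the error between two centered sums of independent variables. This replaces the usual task of locating the random time at which the crawl stops, and it gives an explicit error bound for every graph size.

As a by-product, we bound the error of the correction procedure of~\cite{KMT11} for bounded node statistics.

\smallskip
\emph{Scope.}
Like the analysis in~\cite{KMT11}, ours concerns the configuration model without isolated nodes. The exact statements assume that seeds are chosen proportionally to degree, and that the crawler takes a new seed if it gets stuck. Section~\ref{sec:comments} gives the cost of prescribed seeds, of forbidding restarts, and of requiring a simple or connected graph. We make no claims about real topologies.

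\smallskip
\emph{Outline.}
Section~\ref{sec:related} compares our argument with earlier ones. Sections~\ref{sec:traversals} and~\ref{sec:model} define the traversals and the model. Section~\ref{sec:analysis} proves the main theorem and its consequences. Section~\ref{sec:correction} treats bias correction, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\emph{The original derivation.}
Following Kim~\cite{Kim} and Achlioptas et al.~\cite{ACKM}, the authors of~\cite{KMT11} give every edge endpoint a random index in $[0,1]$ and always choose the available endpoint of smallest index. This relies on the remaining indices staying exchangeable given the past. The link to weighted sampling is then recovered by differentiating a conditional distribution function. With fresh independent draws, neither point needs an argument. The error caused by stopping at a given sample size is not estimated in~\cite{KMT11}.

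\smallskip
\emph{Limit theorems for explorations.}
The simplest rigorous treatment that we know is the method of Janson and Luczak~\cite{JL}, developed for the giant component. It uses exponential lifetimes, uniform convergence in time from the Glivenko--Cantelli theorem (their Lemma~5.2), a bound on the effect of restarts (Lemma~5.3), and evaluation at random times that converge in probability (Lemma~5.6). The outcome is asymptotic and assumes a limiting degree distribution. We use none of these steps. Our Poisson cut has the same law as the sample defined by exponential lifetimes at a fixed time, so the larger saving is in the passage to a fixed sample size. Enriquez et al.~\cite{EFMN} use differential equations to answer a finer question, about the graph left unexplored by a depth-first search.

\smallskip
\emph{Weighted sampling without replacement.}
Ros\'en~\cite{Rosen} obtained asymptotic inclusion probabilities for this design. Gile~\cite{Gile} applied the design to respondent-driven sampling, and Fellows~\cite{Fellows} computes its inclusion probabilities by quadrature. That later draws have smaller weights was proved by Kochar and Korwar~\cite{KK}. The exchange of consecutive draws in Section~\ref{sec:monotone} is taken from Yu~\cite{Yu}.

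\smallskip
\emph{Origin of our tools.}
Deleting repeats from independent draws is a classical description of weighted sampling without replacement; see, e.g.,~\cite[Sec.~3]{BPS}. Poissonization is equally classical~\cite{Holst}. Drawing edge endpoints with replacement is a standard way to couple the start of an exploration to a branching process~\cite{Hofstad}. There a repeated draw breaks the coupling, whereas here it is harmless for the whole run.

The closest precedent for our last step is due to Thorup~\cite{Thorup}, who bounds fixed-size samples by nested threshold samples. For equal weights he uses one threshold on each side of the target and tunes the slack in a union bound. We use a single cut at the target itself, together with the complementary statistic, and there is nothing to tune. We are not aware of an earlier appearance of this form of the argument.

\section{Exploration techniques}\label{sec:traversals}

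A node $v$ of degree $k_v$ owns $k_v$ edge endpoints, called \emph{stubs}. The two stubs of an edge are \emph{partners}. A stub is \emph{free} until its edge has been revealed.

A \emph{traversal} starts from the empty sample and makes moves of two kinds until all nodes are sampled.
\begin{itemize}
\item \emph{Follow:} choose a free stub $a$ of a sampled node, reveal its partner, and add the partner's owner to the sample if it is new.
\item \emph{Seed:} add an unsampled node, chosen with probability proportional to its degree.
\end{itemize}
The choice of the move and of $a$ may depend on the history and on private coin flips, but not on unrevealed edges.

BFS follows the oldest free stub in the sample, and Depth First Search follows the newest. Forest Fire and Snowball Sampling skip some stubs at random and may return to them if the crawl dies out. All of them are traversals in this sense.

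We write $X_1,X_2,\dots$ for the nodes in order of discovery, and $S_m=\{X_1,\dots,X_m\}$, with $S_0=\emptyset$.

\section{Graph model}\label{sec:model}

Fix a set $V$ of $n$ nodes with degrees $k_v\ge1$ and even total degree $z$. Let $p_k$ be the fraction of nodes of degree $k$, and let $\av{k}=z/n$. The \emph{configuration model} $RG(p_k)$ pairs the $z$ stubs by a uniformly random perfect matching. Loops and multiple edges are allowed.

The right side of~\eqref{eq:t} increases continuously and strictly from $0$ to $1$ on $[0,1]$. So every $f\in(0,1)$ determines a unique $t\in(0,1)$. We put
\begin{equation}\label{eq:pi}
\pi_v=1-(1-t)^{k_v},\qquad\text{so that}\quad \sum_{v\in V}\pi_v=fn.
\end{equation}
For a function $x$ on nodes and a set $W\subseteq V$, we write $x(W)=\sum_{v\in W}x(v)$. The fraction of nodes of $S_m$ that have degree $k$ is $\est q_k$. The means of the distributions $q_k(f)$ and $\est q_k$ are $\av{q_k}$ and $\av{\est q_k}$. RMSE stands for root mean square error.

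\section{Analysis of the degree bias}\label{sec:analysis}

\subsection{Independent draws (baseline)}

Let $J_1,J_2,\dots$ be independent stubs, each uniform among all $z$ stubs, and let $Y_r$ be the owner of $J_r$. Then $\Prob(Y_r=v)=k_v/z$, which is the stationary law of the random walk. A draw has degree $k$ with probability $kp_k/\av{k}$. Almost surely, every node appears in the list $Y_1,Y_2,\dots$

\subsection{Traversals (main result)}

\begin{theorem}\label{thm:main}
Run any traversal of Section~\ref{sec:traversals} on $RG(p_k)$, and let $0<f<1$.

(a) The sequence $X_1,\dots,X_n$ is distributed as $Y_1,Y_2,\dots$ with the repeats deleted.

(b) Using auxiliary randomness, the traversal can be stopped at a size $N$ such that the events $\{v\in S_N\}$ are independent and have probabilities $\pi_v$. In particular, $\Mean N=fn$ and
\[
\frac{\Mean\,|\{v\in S_N: k_v=k\}|}{\Mean N}=q_k(f).
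\]

(c) If $m=fn$ is an integer, then for every $x:V\to[0,1]$,
\begin{equation}\label{eq:mse}
\Mean\Biggl[\biggl(\frac{x(S_m)}{m}-\frac1m\sum_{v\in V}\pi_v\,x(v)\biggr)^{2}\Biggr]\le\frac{1-f}{m}.
\end{equation}
In particular, $\Mean[(\est q_k-q_k(f))^2]\le(1-f)/m$ for every $k$.
\end{theorem}

\smallskip
The next three steps prove (a), (b) and (c) in turn.

\smallskip
\subsubsection{Rejected draws change nothing}
All matchings that contain the revealed edges give the history the same probability. Hence, given the history, the partner of $a$ is uniform among the other free stubs. A seed is the owner of a uniform stub among those of the unsampled nodes. So each move calls for a uniform stub from a known set $A$, and in both cases \emph{$A$ contains every stub of every unsampled node}.

Produce this stub by rejection: continue reading the list $J_1,J_2,\dots$ until an entry lies in $A$. The unread entries are independent of the past, so the accepted entry is uniform on $A$ and the traversal has the correct law.

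The owner of a rejected entry is already in the sample. The owner of an accepted entry is in the sample after the move. No node enters in any other way. Therefore
\begin{equation}\label{eq:list}
\text{the sample after $r$ draws is }\{Y_1,\dots,Y_r\}.
\end{equation}
This remains true after the traversal has ended, when both sets equal $V$. Part (a) follows.

\smallskip
\subsubsection{A Poisson number of draws}
Stop after $R$ draws, where $R$ is an independent Poisson variable with mean $\lambda=-z\ln(1-t)$. Let $N$ be the size of the sample at that point. By~\eqref{eq:list}, a set $W\subseteq V$ of total degree $d$ is missed entirely with probability
\[
\Mean\bigl[(1-d/z)^R\bigr]=e^{-\lambda d/z}=\prod_{v\in W}(1-t)^{k_v}.
\]
As this holds for every $W$, the events $\{v\notin S_N\}$ are independent and have probabilities $1-\pi_v$. This proves (b).

\smallskip
\subsubsection{Two nested samples}
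Put $y=1-x$ and $\mu=\sum_v\pi_vx(v)$. By~\eqref{eq:pi}, $\sum_v\pi_vy(v)=m-\mu$. Thus
\[
D_x=x(S_N)-\mu,\qquad D_y=y(S_N)-(m-\mu)
\]
are centered sums of independent variables. Since $x(S_m)+y(S_m)=m$, the error $D$ that we want to bound satisfies
\[
D=x(S_m)-\mu,\qquad -D=y(S_m)-(m-\mu).
\]
If $S_m\subseteq S_N$, then $D\le D_x$ and $-D\le D_y$, because $x,y\ge0$. Otherwise $S_N\subseteq S_m$, and both inequalities are reversed. In either case,
\begin{equation}\label{eq:between}
D\ \text{ lies between }\ D_x\ \text{ and }\ -D_y.
\end{equation}
So $D^2\le D_x^2+D_y^2$. Using $x^2+y^2\le1$, and then $\sum_v\pi_v^2\ge m^2/n$, we get
\begin{equation}\label{eq:var}
\Mean D^2\ \le\ \sum_v\pi_v(1-\pi_v)\ \le\ m(1-f).
\end{equation}
Dividing by $m^2$ gives~\eqref{eq:mse}, and $x(v)=1_{\{k_v=k\}}$ gives the claim about $\est q_k$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

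\subsection{Consequences}

We now derive the remaining conclusions of~\cite[Sec.~V-B]{KMT11}. Write $\varepsilon=\sqrt{(1-f)/m}$.

\smallskip
\subsubsection{Expected distribution and average degree}
Apply~\eqref{eq:mse} to the indicator of the degrees $k$ with $\Mean\est q_k>q_k(f)$. This shows that the total variation distance between $\Mean\est q_k$ and $q_k(f)$ is at most $\varepsilon$.

For the average degree, fix $K>0$ and apply~\eqref{eq:mse} to $x(v)=\min(k_v,K)/K$. The excess over $K$ contributes between $0$ and $f^{-1}\sum_{k>K}kp_k$ to each of $\av{\est q_k}$ and $\av{q_k}$. Hence
\[
\sqrt{\Mean\bigl[(\av{\est q_k}-\av{q_k})^2\bigr]}\ \le\ K\varepsilon+\frac1f\sum_{k>K}kp_k .
\]
For fixed $f$ and $n\to\infty$, the left side therefore tends to $0$ if $p_k$ is fixed or, more generally, if the degree distributions are uniformly integrable.

\smallskip
\subsubsection{All traversals are weighted sampling without replacement}
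The law in part (a) does not involve the traversal rule. Under this law, the next new node is chosen among the unsampled ones with probability proportional to degree.

\smallskip
\subsubsection{Small and large coverage}
Put $s=1-t$ and $g_k(s)=1+s+\dots+s^{k-1}$. Cancelling a factor $t$ in~\eqref{eq:q} gives
\begin{equation}\label{eq:g}
q_k(f)=\frac{p_k\,g_k(s)}{\sum_l p_l\,g_l(s)}.
\end{equation}
As $f\to0$, we have $s\to1$ and $q_k(f)\to kp_k/\av{k}$, the random walk bias. As $f\to1$, we have $s\to0$ and $q_k(f)\to p_k$.

\smallskip
\subsubsection{The average degree decreases}\label{sec:monotone}
Assume that the degrees are not all equal, since otherwise there is no bias. The number $h_k=sg_k'(s)/g_k(s)$ is the mean of $j\in\{0,\dots,k-1\}$ under the weights $s^j$, so it increases strictly with $k$. Differentiating~\eqref{eq:g} gives
\[
s\,\frac{d\av{q_k}}{ds}=\sum_{k<l}q_kq_l\,(l-k)(h_l-h_k)>0.
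\]
Since $s$ decreases with $f$, the curve $\av{q_k}$ is strictly decreasing in $f$.

The same is true of the exact expectations. For $1\le i<n$, condition on $X_1,\dots,X_{i-1}$, and let $Z$ be the total degree of the other nodes. The next two nodes are $u,w$, in this order, with probability $k_uk_w/(Z(Z-k_u))$. Combining the two orders of each unsampled pair, we find that the conditional mean of $k_{X_i}-k_{X_{i+1}}$ is
\[
\sum_{\{u,w\}}\frac{k_uk_w\,(k_u-k_w)^2}{Z(Z-k_u)(Z-k_w)}\ \ge\ 0.
\]
With positive probability two nodes of different degrees remain, so $\Mean k_{X_i}>\Mean k_{X_{i+1}}$. The running average $\Mean\av{\est q_k}$ thus decreases strictly with $m$.

\subsection{Comments on the assumptions}\label{sec:comments}

\subsubsection{The error term is needed}
Take degrees $1,1,2$ and $m=2$. The node of degree $2$ comes last with probability $\frac12\cdot\frac13$, so $\Mean\est q_2=5/12$. But $q_2(2/3)=\sqrt2-1$. Thus~\eqref{eq:q} is not an identity at a fixed sample size.

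Moreover, the bound~\eqref{eq:mse} cannot be improved by more than a factor of $4$ in general. If all degrees are equal and $x$ is the indicator of half of the nodes, then $x(S_m)$ is hypergeometric, and the left side of~\eqref{eq:mse} equals $\frac{n-m}{4m(n-1)}\ge\frac{1-f}{4m}$.

\smallskip
\subsubsection{Other seeds}
Suppose that at most $c$ seeds are prescribed, or are chosen by any other rule that ignores unrevealed edges. These moves use no draws, so the sample is the set in~\eqref{eq:list} together with the special seeds used so far. Hence $S_m$ shares at least $m-c$ nodes with the first $m$ distinct entries of $Y_1,Y_2,\dots$, to which~\eqref{eq:mse} applies. The RMSE in part (c) is then at most $\varepsilon+c/m$. If only the starting node is prescribed, then $c=1$, and the other nodes still belong to $S_N$ independently with probabilities exactly $\pi_v$.

\smallskip
\subsubsection{Connectivity and simple graphs}
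Conditioning on an event $\mathcal E$ of positive probability multiplies the bound in~\eqref{eq:mse} by at most $1/\Prob(\mathcal E)$. A BFS that never restarts is covered by the event that the component of its seed has at least $m$ nodes. One may also take the event that the graph is connected, or that it is simple. The last choice gives the uniform simple graph with the given degrees. As $z\to\infty$, its probability stays bounded away from $0$ if $\sum_vk_v^2=O(z)$~\cite{Janson}.

Much rarer events can be allowed. Hoeffding's inequality~\cite{Hoeffding} states that a sum of $n$ independent $[0,1]$-valued variables deviates from its mean by $u>0$ or more with probability at most $2e^{-2u^2/n}$. Applied to $D_x$ and $D_y$ in~\eqref{eq:between}, it gives
\[
\Prob\bigl(|D|\ge\delta m\mid\mathcal E\bigr)\le 4e^{-2\delta^2f^2n}/\Prob(\mathcal E).
\]
For fixed $f$ and $\delta>0$, this tends to $0$ whenever $\Prob(\mathcal E)=e^{-o(n)}$.

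\section{Correcting the bias}\label{sec:correction}

This section is an application and is not needed for Theorem~\ref{thm:main}. The aim is to estimate the population mean $x(V)/n$ from $S_m$ when $n$ is known.

The procedure of~\cite[Sec.~VI-B]{KMT11} takes a trial value $\tau$ for $t$ and gives each sampled node the weight $w_v(\tau)=1/(1-(1-\tau)^{k_v})$. It estimates $p_k$ by the weighted degree frequencies, and adjusts $\tau$ until these satisfy~\eqref{eq:t}. After this substitution, \eqref{eq:t} reads
\[
\sum_{v\in S_m}w_v(\tau)=n.
\]
The left side decreases continuously and strictly from $\infty$ to $m$ on $(0,1]$, so there is a unique root $\est t$. The resulting estimator is
\[
\est x=\frac1n\sum_{v\in S_m}w_v(\est t\,)\,x(v).
\]

\begin{theorem}
In the setting of Theorem~\ref{thm:main}(c), for every $x:V\to[0,1]$, the RMSE of $\est x$ as an estimator of $x(V)/n$ is at most $2\av{k}\sqrt{(1-f)/m}$.
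\end{theorem}

\emph{Proof:}
Let $y=1-x$. Put $e_x(W)=\sum_{v\in W}x(v)/\pi_v-x(V)$, and define $e_y$ likewise. Replacing $t$ by $\est t$ moves all weights in the same direction, and the new weights sum to $n=x(V)+y(V)$. As in~\eqref{eq:between}, the error $n\est x-x(V)$ therefore lies between $e_x(S_m)$ and $-e_y(S_m)$.

The sets $S_m$ and $S_N$ differ in $|N-m|$ nodes, and every node has $\pi_v\ge t$. Hence
\[
|n\est x-x(V)|\le\sqrt{e_x(S_N)^2+e_y(S_N)^2}+\frac{|N-m|}{t}.
\]
By Theorem~\ref{thm:main}(b), the first term has mean square at most $\sum_v(1-\pi_v)/\pi_v$, and the second has mean square $t^{-2}\sum_v\pi_v(1-\pi_v)$. By~\eqref{eq:var} and $\pi_v\ge t$, both are at most $m(1-f)/t^2$. So the RMSE is at most $2\sqrt{m(1-f)}/(nt)$. Finally, $\pi_v\le tk_v$ gives $m\le nt\av{k}$, and the claim follows.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

In the configuration model, a traversal with degree-proportional seeds lists the distinct values of an independent sequence. The formula of Kurant, Markopoulou and Thiran describes a prefix of that sequence of Poisson length. Because prefixes are nested, the formula also gives each degree frequency in a crawl of $m$ nodes, with RMSE at most $\sqrt{(1-f)/m}$.

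The argument keeps track of nodes only. Statistics that involve the sampled edges depend on which draws were rejected, and would need further analysis.

\end{document}
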